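# Average rank expansion of Kronecker powers, with applications to nested bilinear algorithms and product codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank expansion of a matrix is the smallest rank of $k$ of its columns. Ju, Zhang, and Solomonik bounded it for Kronecker products in order to bound communication in nested bilinear algorithms. We ask for the rank of $k$ *random* columns. Fix a matrix $A$ with $n$ columns and rank $m\ge1$ over any field. We prove that the expected rank of $m^\tau$ random columns of $A^{\otimes\tau}$, divided by $m^\tau$, tends to $0$, $1-1/e$, or $1$, and we determine which limit occurs. Suppose further that $m\ge2$ and that any $k$ columns of $A$, for $0<k<n$, have rank greater than $km/n$. Then for some $c>0$ and all large $\tau$, the expected number of random columns needed to span the column space of $A^{\otimes\tau}$ is at most $(1+e^{-\tau^c})m^\tau$. This hypothesis holds for the matrices of Strassen's algorithm and the encoding matrices of Toom–Cook convolution. As a consequence, the tensor powers of any fixed linear code whose generator matrix satisfies it achieve erasure capacity, in the multiplicative sense used for vanishing rates.

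**Keywords** Rank expansion · Kronecker product · Bilinear algorithm · Product code · Random tensor

## 1 Introduction

The data needed for part of a bilinear computation is measured by a rank. A bilinear algorithm $(A,B,C)$ evaluates $C[(A^Tx)\odot(B^Ty)]$, with one scalar product for each column index. A processor that performs a given set of products must hold as many linear forms in $x$ as the rank of the corresponding columns of $A$. Solomonik, Demmel, and Hoefler [17] turned this observation into communication lower bounds.

Recursive algorithms are described by Kronecker products. Ju, Zhang, and Solomonik [10] bounded the *rank expansion* of such a product, the least rank of $k$ columns, in terms of the factors. For Strassen's algorithm their bound is $k^{\log_3 2}$. They remark that the low-rank column sets appear to be exceptional, and suggest treating them separately from the sets of nearly full rank [10, Sections 6.1 and 7]. This leads to our question:

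*What is the rank of a typical set of $k$ columns of a Kronecker power?*

The worst case is also studied in coding theory, where the rank expansion is equivalent to the hierarchy of generalized Hamming weights [19]. Schaathun [16] bounded this hierarchy for product codes. Randriambololona [14] showed that tensor products preserve semistability, which is the property called *balance* below. Balance implies that $N$ random columns of a matrix of rank $N$ have expected rank at least $(1-1/e)N$. Worst-case information cannot settle the question, however. Example 3.4 gives two matrices whose powers have identical rank expansions and different typical ranks.

Typical ranks govern erasure decoding. Kudekar et al. [11] determined them asymptotically for doubly transitive codes of constant rate. Low-degree Reed–Muller codes are treated in [1, 15]. For products, capacity results are known for certain parity-check factors of growing length under bitwise decoding (see [4]), and for two factors that themselves achieve capacity [13]. In our setting the factor is fixed, need not have any symmetry, and gives an exponentially small rate.

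Over the real and complex numbers, the question concerns random simple tensors of order $\tau$ and local dimension $m$. Vershynin [18] proved that $(1-o(1))m^\tau$ subgaussian simple tensors are independent with high probability when $\tau=o(\sqrt{m/\log m})$. Marchenko–Pastur laws, which imply nearly full rank, are proved in [2, 20] for $m\to\infty$. Yuan [20] leaves the spectral problem for fixed $m$ open. Fixed $m$ is the case that arises in recursive algorithms. We study its rank, though not its spectrum, over every field.

Section 3 states our results. We classify all base matrices by the limiting typical rank of their powers, and for strictly balanced matrices of rank at least two we locate the threshold for spanning. Section 4 develops the method, which is to intersect the span of the sampled columns with the spans of subgrids. A Loomis–Whitney inequality forces these intersections to be nearly empty or nearly full, while their dimensions are concentrated. Section 5 combines the two facts. Section 6 gives applications, some of which appear in Table 1.

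**Table 1.** Worst-case and average-case behavior with $\tau$ levels of nesting, for fixed $q\ge2$ and $\tau\to\infty$.

| Quantity | Worst case | Average case (this paper) |
|---|---|---|
| Rank of $k$ columns, Strassen | $\ge k^{\log_32}$ [10] | $(1-o(1))\min\{k,4^\tau\}$ |
| Rank of $k$ encoding columns, Toom-$q$ | $\ge k^{\log_{2q-1}q}$ [10] | $(1-o(1))\min\{k,q^\tau\}$ |
| Products needed to decode Toom-$q$ with one spare node | $(2q)^\tau-2^\tau+1$ | $(1+o(1))(2q-1)^\tau$ |

## 2 Notation, Definitions, and Preliminaries

### 2.1 Notational Conventions

All matrices are nonzero and have entries in an arbitrary field. The base matrix $A$ has columns $a_1,\dots,a_n$, which span a space $V$ of dimension $m$. We call the elements of $[n]=\{1,\dots,n\}$ *letters*. The columns of $A^{\otimes\tau}$ are $a_x=a_{x_1}\otimes\cdots\otimes a_{x_\tau}$ for words $x\in[n]^\tau$. The *frequency vector* of a word lists the fraction of its positions occupied by each letter.

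For a subspace $W$ of a given ambient space $U$, put
$$\rho(W)=\frac{\dim W}{\dim U},\qquad \kappa(W)=1-\rho(W).$$
Implied constants, and the meaning of "large $\tau$", depend only on $A$.

### 2.2 Average Rank Expansion

**Definition 2.1.** The *rank expansion* $\tilde\sigma_G(k)$ of a matrix $G$ is the minimum rank of a submatrix formed by $k$ of its columns. The *average rank expansion* $\bar\sigma_G(k)$ is the mean rank of these submatrices.

It is convenient to sample with replacement. Let $G$ have rank $N$. Draw its columns independently and uniformly, and let $W_k$ be the span of the first $k$ draws. Define
$$r(k)=\mathbb E\dim W_k,\qquad F(k)=\Pr[\text{draw }k+1\text{ lies in }W_k].$$
The function $F$ is nondecreasing, and $r(k+1)-r(k)=1-F(k)$. The *spanning time* is $T=\min\{k:\dim W_k=N\}$, so $T\ge N$. The *defect* of $G$ is
$$\Delta=1-\frac{r(N)}N=\frac1N\sum_{k=0}^{N-1}F(k).\tag{1}$$
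This identity is a form of the area theorem of coding theory (see [11]).

**Lemma 2.2.** For every $k$ up to the number of columns,
$$(1-\Delta)\min\{k,N\}\le\bar\sigma_G(k)\le\min\{k,N\}.$$

*Proof.* The first $k$ distinct indices drawn form a uniform $k$-set that contains the first $k$ draws. Hence $\bar\sigma_G(k)\ge r(k)$. The function $r$ is concave and nondecreasing, with $r(0)=0$ and $r(N)=(1-\Delta)N$. The upper bound is immediate. ∎

### 2.3 Balanced Matrices

**Definition 2.3.** The matrix $A$ is *balanced* if $\tilde\sigma_A(k)\ge km/n$ for all $k\in[n]$. It is *strictly balanced* if the inequality is strict for $0<k<n$. It is *connected* if its columns cannot be split into two nonempty sets whose ranks sum to $m$.

A balanced matrix has no zero column, and a strictly balanced matrix is connected. Balance says that a subspace $W\subseteq V$ contains at most a fraction $\rho(W)$ of the columns.

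**Lemma 2.4.** If $A$ is balanced, there are sets $B_1,\dots,B_n\subseteq[n]$, each indexing a basis of $V$, such that every letter lies in exactly $m$ of them. Kronecker products of balanced matrices are balanced.

*Proof.* By Edmonds' theorem [6], a list of vectors splits into $n$ independent sets if every sublist $S$ satisfies $|S|\le n\operatorname{rank}S$. Apply it to the list with $m$ copies of each column. There are $mn$ vectors, so each of the $n$ sets is a basis.

Thus a balanced matrix has a random basis that contains all columns with equal probability. Conversely, such a basis $B$ proves balance, since $\operatorname{rank}S\ge\mathbb E|S\cap B|$. A product of independent random bases of this kind is again of this kind. ∎

### 2.4 Standard Inequalities

We use four known facts.

- **Loomis–Whitney [12].** Let $L\ge2$. If $Y\subseteq[m]^L$ has density $u$, and deleting coordinate $s$ projects it onto a set of density $u_s$, then $u^{L-1}\le\prod_su_s$.
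- **Efron–Stein [7].** Let $Z$ be a function of independent variables $X_1,\dots,X_k$, and let $Z^{(l)}$ be any function of the variables other than $X_l$. Then $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z^{(l)})^2$.
- **Hoeffding [9].** The mean of $L$ samples from a list of zeros and ones, drawn with or without replacement, deviates from its expectation by more than $u$ with probability at most $2e^{-2Lu^2}$.
- **Types [5, Section 11.1].** Let $\lambda$ be the frequency vector of a word in $[n]^L$. Then $L$ independent letters with law $\lambda$ have frequency vector $\lambda$ with probability at least $(L+1)^{-n}$.

## 3 Summary of Average Rank Expansion Results

The first result covers every base matrix. By a *line* in $V$ we mean a one-dimensional subspace.

**Theorem 3.1.** For every fixed $A$,
$$\lim_{\tau\to\infty}\frac{\bar\sigma_{A^{\otimes\tau}}(m^\tau)}{m^\tau}=
\begin{cases}
0&\text{if $A$ is not balanced},\\
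1-1/e&\text{if $A$ is balanced, $1<m<n$, and its columns lie on $m$ lines},\\
1&\text{otherwise}.
\end{cases}$$
In the last case, $\bar\sigma_{A^{\otimes\tau}}(k)=(1-o(1))\min\{k,m^\tau\}$ uniformly for $k\in[n^\tau]$.

Under strict balance, the error is much smaller and a negligible surplus of columns spans the whole space.

**Theorem 3.2.** Let $A$ be strictly balanced with $m\ge2$. There is $c\in(0,1)$ such that, for large $\tau$, the matrix $A^{\otimes\tau}$ satisfies
$$\mathbb ET\le(1+e^{-\tau^c})\,m^\tau
\quad\text{and}\quad
\bar\sigma_{A^{\otimes\tau}}(k)\ge(1-e^{-\tau^c})\min\{k,m^\tau\}\quad\text{for all }k\in[n^\tau].$$

The third result allows an additional balanced factor of any size.

**Theorem 3.3.** Let $A$ be balanced, and suppose that its columns do not lie on $m$ lines. For every $\tau\ge2$ and every balanced $D$, the matrix $A^{\otimes\tau}\otimes D$ has defect $O((\log\tau)^{-1/6})$. The implied constant does not depend on $D$.

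Neither conclusion of Theorem 3.2 extends to all the matrices of Theorem 3.3.

**Example 3.4.** Let $A=[e_1,e_1,e_2,e_1+e_2]$ and $A'=[e_1,e_1,e_2,e_2]$. Both are balanced. For $x\in[4]^\tau$, let $S(x)$ be the set of positions with letter $3$ or $4$. Each subset of $[\tau]$ equals $S(x)$ for $N=2^\tau$ words. Let $e_S$ be the product basis vector with $e_2$ exactly at the positions in $S$. Then $a_x$ is a combination of the $e_S$ with $S\subseteq S(x)$.

A family of $j$ sets that is closed under taking subsets therefore gives $jN$ columns of rank at most $j$. By balance, $A^{\otimes\tau}$ has rank expansion $\lceil k/N\rceil$, as does $(A')^{\otimes\tau}$. Yet the limits in Theorem 3.1 are $1$ and $1-1/e$.

Now choose $N$ distinct random columns of $A^{\otimes\tau}$ and put $h=\lfloor\tau/2\rfloor$. Call a set *missed* if it is not $S(x)$ for any chosen $x$. Project onto the coordinates $e_S$ for which $|S|>h$, or $|S|=h$ and $S$ is missed. Only chosen columns with $|S(x)|>h$ have a nonzero image. Their expected number equals the number of sets with $|S|>h$. So the expected codimension of the span is at least the expected number of missed $h$-sets, which is
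$$(e^{-1}+o(1))\binom\tau h=\Omega(N/\sqrt\tau).$$
Also, spanning requires a draw with $S(x)=[\tau]$. Hence $\Pr[T>2N]\ge e^{-2}-o(1)$.

## 4 Rank Analysis of Kronecker Powers via Subgrids

Throughout this section, $A$ is balanced. We first compare a subspace with its slices in one tensor factor. We then show that the difference cannot be small in all factors unless the subspace is nearly zero or nearly full. Random sampling enters only in Section 4.3.

### 4.1 Slices of a Subspace

**Definition 4.1.** Let $W\subseteq V\otimes U$ be a subspace, where $0<\dim U<\infty$. Its *slices* and its *core* are the subspaces of $U$ given by
$$W[i]=\{u:a_i\otimes u\in W\},\qquad W^\circ=\bigcap_{i\in[n]}W[i].$$
Its *gap*, *boundary*, and *slice differences* are
$$g=\rho(W)-\frac1n\sum_i\rho(W[i]),\qquad
\partial=\rho(W)-\rho(W^\circ),\qquad
\delta_{ij}=\rho(W[i])-\rho(W[i]\cap W[j]).$$

The columns span $V$, so $V\otimes W^\circ\subseteq W$ and $\partial\ge0$. Subadditivity of codimension gives
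$$\delta_{il}\le\delta_{ij}+\delta_{jl},\qquad
0\le\rho(W[i])-\rho(W^\circ)\le\sum_j\delta_{ij},\qquad
\partial\le g+\frac1n\sum_{i,j}\delta_{ij}.\tag{2}$$

Fix the bases of Lemma 2.4. The *exchange graph* on $[n]$ has an arc $i\to j$ if, for one of these bases $B$, we have $i\notin B$, $j\in B$, and the expansion of $a_i$ in $B$ involves $a_j$.

**Lemma 4.2.** We have $g\ge0$, and $\delta_{ij}\le mn\,g$ for every arc $i\to j$. If $A$ is connected, the exchange graph is connected as an undirected graph. If $A$ is strictly balanced, it is strongly connected.

*Proof.* For each basis $B$, the space $W$ contains the direct sum $\bigoplus_{l\in B}a_l\otimes W[l]$. Thus $\dim W\ge\sum_{l\in B}\dim W[l]$.

Suppose that $B$ gives the arc $i\to j$. A vector $a_i\otimes u$ can lie in this direct sum only if $u\in W[j]$. Since $a_i\otimes W[i]\subseteq W$, we obtain
$$\dim W\ge\sum_{l\in B}\dim W[l]+\delta_{ij}\dim U.$$
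Sum over $B_1,\dots,B_n$, using the stronger inequality for one basis, and divide by $mn\dim U$. This gives $g\ge\delta_{ij}/(mn)$. The weaker inequalities alone give $g\ge0$.

Next, suppose that no arc leaves a nonempty set $S\subsetneq[n]$. For each of the fixed bases $B$, the columns in $S$ are spanned by those in $S\cap B$, so their rank is $|S\cap B|$. Averaging over the bases shows that this rank is $|S|m/n$. Hence $A$ is not strictly balanced. If no arc enters $S$ either, the same holds for its complement. The two ranks then sum to $m$, and $A$ is not connected. ∎

Put $K=mn^3$. Call a probability vector $\lambda$ on $[n]$ *admissible* if $\sum_i|\lambda_i-1/n|\le1/(2K)$.

**Lemma 4.3.** Let $A$ be strictly balanced. Then $|\rho(W[i])-\rho(W)|\le Kg$ for all $i$, and every admissible $\lambda$ satisfies
$$\sum_i\lambda_i\rho(W[i])\le\rho(W)-\frac{\partial}{2K}.\tag{3}$$

*Proof.* By Lemma 4.2 and the triangle inequality in (2), every $\delta_{ij}$ is at most $(n-1)mn\,g$. By the rest of (2), both $\partial$ and $\rho(W[i])-\rho(W^\circ)$ lie in $[0,Kg]$. Subtracting them gives the first claim. Consequently,
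$$\sum_i\lambda_i\rho(W[i])-\rho(W)
=-g+\sum_i\Big(\lambda_i-\frac1n\Big)\big(\rho(W[i])-\rho(W)\big)
\le-\frac g2\le-\frac\partial{2K}.\qquad∎$$

### 4.2 Bounding the Boundary of a Subspace

A subspace $W\subseteq V^{\otimes L}$ can be sliced in any of its $L$ factors. Let $W^\circ_s$ and $\partial_s$ be its core and boundary in factor $s$, and put $\bar\partial=\frac1L\sum_s\partial_s$. The next proof uses the standard passage to leading terms, which Gromov [8] used to linearize isoperimetric inequalities.

**Lemma 4.4.** Let $L\ge2$. For both $u=\rho(W)$ and $u=\kappa(W)$,
$$m\bar\partial\ \ge\ u^{1-1/L}-u\ \ge\ \frac uL\ln\frac1u,$$
where the last expression is $0$ at $u=0$.

*Proof.* Fix a basis of $V$, and order the product basis of $V^{\otimes L}$ lexicographically. Let $M\subseteq[m]^L$ be the set of leading indices of nonzero vectors in $W$. Then $|M|=\dim W$.

Take a nonzero vector of $W_s^\circ$ with leading index $y$. Inserting the $j$th basis vector as factor $s$ gives a vector of $W$, whose leading index is $y$ with $j$ inserted. Hence $M$ contains $\dim W_s^\circ$ complete grid lines in direction $s$. The number of remaining points of $M$ is
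$$\dim W-m\dim W_s^\circ=m^L\partial_s.$$
So at most a fraction $m\partial_s$ of the grid lines in direction $s$ meet both $M$ and its complement.

Let $Y$ be $M$ or its complement, with density $u$. Its projection along $s$ has density at most $u+m\partial_s$. The Loomis–Whitney and AM–GM inequalities give $u^{L-1}\le(u+m\bar\partial)^L$, which is the first inequality. The second follows from $e^z\ge1+z$. ∎

**Proposition 4.5.** Let $A$ be strictly balanced, and put $b=1/(2mK)$. Slice $W\subseteq V^{\otimes L}$, where $L\ge2$, in a uniformly random factor at an independent letter with an admissible law. The resulting slice $W'$ satisfies
$$\mathbb E\rho(W')\le\rho(W)^{1+b/L},\qquad \mathbb E\kappa(W')\ge\kappa(W)^{1-b/L}.$$

*Proof.* Write $\rho=\rho(W)$ and $\kappa=\kappa(W)$. By (3), $\mathbb E\rho(W')\le\rho-bm\bar\partial$. Lemma 4.4 now gives
$$\mathbb E\rho(W')\le\rho\Big(1-\frac bL\ln\frac1\rho\Big)\le\rho^{1+b/L},\qquad
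\mathbb E\kappa(W')\ge(1-b)\kappa+b\kappa^{1-1/L}\ge\kappa^{1-b/L}.$$
The last step is the weighted AM–GM inequality. ∎

### 4.3 Subgrids and Concentration

Let $G=A^{\otimes\tau}\otimes D$ with $D$ balanced, allowing $D=[1]$. A column of $G$ is indexed by a word in $[n]^\tau$ together with a column index of $D$.

**Definition 4.6.** A *subgrid* $Q$ of dimension $L$ is obtained by leaving $L$ of the $\tau$ letters free, and fixing the other letters and the index of $D$. Its columns span a space $V_Q$, which we identify with $V^{\otimes L}$. For a subspace $W$ of the column space of $G$, put
$$\rho_Q(W)=\frac{\dim(W\cap V_Q)}{m^L}.$$
We also write $\bar\rho_Q(k)=\mathbb E\rho_Q(W_k)$.

The slices of $W\cap V_Q$ are the spaces $W\cap V_{Q'}$, where $Q'$ fixes one more letter of $Q$. For a subgrid of dimension zero, $\rho_Q(W)$ indicates whether its single column lies in $W$.

**Lemma 4.7.** Let $N=\operatorname{rank}G$. Every subgrid $Q$ of dimension $L$ satisfies
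$$\frac1N\sum_{k=0}^{N-1}\operatorname{Var}\rho_Q(W_k)\le m^{-L}.$$

*Proof.* Omitting one of the $k$ draws lowers $\rho_Q(W_k)$ by $0$ or $m^{-L}$. For $k\ge1$, the Efron–Stein inequality therefore gives
$$\operatorname{Var}\rho_Q(W_k)\le k\,m^{-L}\big(\bar\rho_Q(k)-\bar\rho_Q(k-1)\big).$$
Bound $k$ by $N$ and sum the telescoping series. ∎

## 5 Average Rank Expansion Bounds via Random Subgrids

By (1), it suffices to show that a fresh column rarely lies in $W_k$ when $k<N$. For strictly balanced matrices, we show this for almost every individual column. For balanced matrices, we use an averaging argument.

### 5.1 Finding Nearly Empty Subgrids

Let $A$ be strictly balanced with $m\ge2$, and let $G=A^{\otimes\tau}$. Set
$$\ell=\lceil\tau^{1/3}\rceil,\qquad \ell'=\lceil\tau^{2/3}\rceil,\qquad t=\tau^{b/4},\qquad\varepsilon=(3/4)^t.$$
Note that $t=o(\ell)$.

Call a word $x\in[n]^\tau$ *typical* if its frequency vector $\lambda$ satisfies $\sum_i|\lambda_i-1/n|\le1/(4K)$. A subgrid is *compatible* with $x$ if it contains a rearrangement of $x$ whose letters at the free positions have an admissible frequency vector. The following martingale argument is in the spirit of channel polarization [3].

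**Lemma 5.1.** For large $\tau$ and every typical $x$, there is a random subgrid $Q$ of dimension $\ell$ such that

1. $Q$ is compatible with $x$ with probability at least $1-\varepsilon/8$;
2. every subspace $W\subseteq V^{\otimes\tau}$ with $\kappa(W)\ge\varepsilon$ satisfies $\Pr[\rho_Q(W)\le\varepsilon]\ge\varepsilon/4$.

*Proof.* *Step 1. Construction.* List the letters of $x$ in uniformly random order, and let $\lambda^{(L)}$ be the frequency vector of the last $L$ of them. Start with $Q_\tau=[n]^\tau$. To obtain $Q_{L-1}$ from $Q_L$, choose a free position uniformly. If $\lambda^{(\tau)},\dots,\lambda^{(L)}$ are all admissible, assign it the next letter in the list. Otherwise assign it a fresh uniform letter. Put $Q=Q_\ell$.

Given the previous steps, the new letter has an admissible law, namely $\lambda^{(L)}$ in the first case and the uniform law in the second. So Proposition 4.5 applies at every step.

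*Step 2. Proof of (1).* By Hoeffding's inequality, the vectors $\lambda^{(\tau)},\dots,\lambda^{(\ell)}$ are all admissible except with probability at most
$$2n\tau\exp\big(-\ell/(8K^2n^2)\big)\le\varepsilon/8.$$
When they are, the last $\ell$ letters of the list show that $Q$ is compatible with $x$.

*Step 3. Proof of (2).* Write $\rho_L=\rho_{Q_L}(W)$ and $\kappa_L=1-\rho_L$. Conditionally on the steps up to $Q_L$, Proposition 4.5 and Jensen's inequality give
$$\mathbb E\,\kappa_{L-1}^{\,p}\ge\kappa_L^{\,p(1-b/L)}\quad(p\ge1),\qquad
\mathbb E\,\rho_{L-1}^{\,p}\le\rho_L^{\,p(1+b/L)}\quad(0<p\le1).$$
Iterate the first inequality between dimensions $\tau$ and $\ell'$, and the second between $\ell'$ and $\ell$. We obtain
$$\mathbb E\,\kappa_{\ell'}^{\,\gamma}\ge\kappa(W),\qquad
\mathbb E\big[\rho_\ell^{1/\gamma'}\ \big|\ \text{steps up to }Q_{\ell'}\big]\le\rho_{\ell'},\tag{4}$$
where
$$\gamma=\prod_{L=\ell'+1}^{\tau}(1-b/L)^{-1},\qquad\gamma'=\prod_{L=\ell+1}^{\ell'}(1+b/L).$$
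Since $(1-b/L)^{-1}\ge1+b/L\ge(1+1/L)^b$, both products are $\Omega(\tau^{b/3})$. Hence both are at least $t$.

The first part of (4) yields $\Pr[\rho_{\ell'}\le1/2]\ge\varepsilon-2^{-t}$. On this event, the second part and Markov's inequality give $\rho_\ell^{1/\gamma'}\le3/4$ with conditional probability at least $1/3$. In that case $\rho_\ell\le\varepsilon$. Finally, $(\varepsilon-2^{-t})/3\ge\varepsilon/4$ for large $\tau$. ∎

### 5.2 Proof of the Spanning Bound (Theorem 3.2)

We first show that a small defect implies a short spanning time.

**Lemma 5.2.** Let $G$ be a Kronecker product of strictly balanced matrices, each with at most $n$ columns, where $n\ge2$. If $G$ has rank $N$ and defect $\Delta$, then
$$\mathbb ET\le N\big(1+n^5\Delta^{1/n^5}\big).$$

*Proof.* Put $\beta=1-n^{-5}$. Consider one factor, with its own values of $m$ and $K$, so that $mK(1-\beta)\le1$. We claim that, for a uniform letter $i$ of this factor,
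$$\mathbb E_i\,\kappa(W[i])^\beta\ge\kappa(W)^\beta\qquad\text{for every }W\subseteq V\otimes U.\tag{5}$$

Assume $\kappa=\kappa(W)>0$, and put $u_i=\kappa(W[i])/\kappa$. The quotient $U/W[i]$ embeds in $(V\otimes U)/W$, so $u_i\le m$. The mean of the $u_i$ is $1+g/\kappa$, and Lemma 4.3 gives $u_i-1\le Kg/\kappa$. If $u_i\le1$, then $u_i^\beta\ge u_i$. Otherwise,
$$u_i-u_i^\beta\le(1-\beta)u_i\ln u_i\le(1-\beta)m(u_i-1)\le g/\kappa.$$
Thus the mean of the $u_i^\beta$ is at least $1$, which proves (5).

Apply (5) to each factor in turn. It follows that at least a fraction $\kappa(W)^\beta$ of the columns of $G$ lie outside any subspace $W$ of its column space. If $W_N$ has codimension $d$, the expected number of further draws needed to span is therefore at most
$$\sum_{j=1}^d(N/j)^\beta\le\frac{N(d/N)^{1-\beta}}{1-\beta}.$$
Since $\mathbb Ed=\Delta N$, Jensen's inequality completes the proof. ∎

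*Proof of Theorem 3.2.* Let $N=m^\tau$. Fix a typical word $x$, and put $F_x(k)=\Pr[a_x\in W_k]$. The law of $W_k$ is invariant under permutations of the tensor factors. Hence $F_x(k)$ is unchanged when $x$ is rearranged.

*Step 1. A lower bound on compatible subgrids.* Let $Q$ have dimension $\ell$ and be compatible with $x$, and let $\lambda$ be the associated admissible vector. Fill the free positions independently with law $\lambda$, obtaining a word $y$. Applying (3) once for each free position gives $\rho_Q(W)\ge\Pr_y[a_y\in W]$ for every $W$. With probability at least $(\ell+1)^{-n}$, the word $y$ is a rearrangement of $x$. Therefore
$$\bar\rho_Q(k)\ge(\ell+1)^{-n}F_x(k).\tag{6}$$

*Step 2. Comparison with the variance.* Take the random subgrid $Q$ of Lemma 5.1, independently of the sampled columns. Let $k\le(1-\varepsilon)N$, so that $\kappa(W_k)\ge\varepsilon$ always holds. With probability at least $\varepsilon/8$, the subgrid is compatible with $x$ and has $\rho_Q(W_k)\le\varepsilon$. Put
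$$h_k=\max\{0,\ (\ell+1)^{-n}F_x(k)-\varepsilon\}.$$
On that event, (6) shows that $\rho_Q(W_k)$ lies at least $h_k$ below $\bar\rho_Q(k)$. Hence
$$\mathbb E_Q\operatorname{Var}\rho_Q(W_k)\ge\varepsilon h_k^2/8.$$
The law of $Q$ does not depend on $k$, so Lemma 4.7 gives
$$\frac1N\sum_{k\le(1-\varepsilon)N}h_k^2\le\frac{8m^{-\ell}}\varepsilon\le\varepsilon^2.$$
The last inequality uses $m\ge2$ and $t=o(\ell)$.

*Step 3. Summation.* Apply the Cauchy–Schwarz inequality, and bound $F_x(k)$ by $1$ for the at most $\varepsilon N$ remaining values of $k$. This gives
$$\frac1N\sum_{k<N}F_x(k)\le2\varepsilon(\ell+1)^n+\varepsilon.$$
Only a fraction $e^{-\Omega(\tau)}$ of the words are not typical. Averaging over $x$ and using (1), we find $\Delta\le\exp(-\tau^{b/5})$ for large $\tau$. Lemmas 2.2 and 5.2 now prove the theorem with $c=b/6$. ∎

### 5.3 Proof of the Mixed Product Bound (Theorem 3.3)

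Without strict balance, inequality (3) can fail, so we use only uniform letters. Let $G=A^{\otimes\tau}\otimes D$ have rank $N$. We may assume that $\tau$ is large. The hypothesis implies $m\ge2$. In Steps 1–3 we also assume that $A$ is connected.

*Step 1. Most subgrids are nearly empty or nearly full.* Choose $k$ uniformly from $\{0,\dots,N-1\}$. Let $p_L$ be the expectation of $\rho_Q(W_k)$ for an independent uniform subgrid $Q$ of dimension $L$. For $2\le L\le\tau/2$, let $X=W_k\cap V_Q$, and slice $X$ at a uniform free position. Its expected gap is
$$g_L=p_L-p_{L-1}\ge0.$$

Let $Q'$ be a uniform subgrid of dimension $L-1$, and let $f_i$ be the frequency of $i$ among its $\tau-L+1$ fixed letters. Fixing the chosen position of $Q$ to $i$ produces a subgrid whose law has density $nf_i$ with respect to that of $Q'$. Hence
$$\big|\mathbb E\rho(X[i])-p_{L-1}\big|\le\mathbb E|nf_i-1|=O(\tau^{-1/2}).$$
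Since $\delta_{ji}-\delta_{ij}=\rho(X[j])-\rho(X[i])$, it follows that $\mathbb E\delta_{ji}=\mathbb E\delta_{ij}+O(\tau^{-1/2})$.

We may therefore traverse arcs of the exchange graph in either direction. Lemma 4.2 and (2) give $\mathbb E\bar\partial=O(g_L+\tau^{-1/2})$. By Lemma 4.4 and $1-u\le\ln(1/u)$,
$$\mathbb E\big[\rho_Q(W_k)(1-\rho_Q(W_k))\big]=O(Lg_L+L\tau^{-1/2}).$$
The $g_L$ sum to at most $1$, so some $L\in[\tau^{1/8},\tau^{1/4}]$ has $Lg_L=O(1/\log\tau)$. Fix this $L$.

A random variable $Z$ with mean $\bar Z$ satisfies $\bar Z(1-\bar Z)=\mathbb E[Z(1-Z)]+\operatorname{Var}Z$. By Lemma 4.7 and averaging, we can thus fix a set of $L$ free positions such that
$$\frac1N\sum_{k<N}\eta_k\le\eta,\qquad\text{where}\quad
\eta_k=\mathbb E_Q\big[\bar\rho_Q(k)(1-\bar\rho_Q(k))\big],\quad\eta=\frac{c_A}{\log\tau}.\tag{7}$$
Here $c_A>0$ depends only on $A$, and $Q$ now ranges over the subgrids with these free positions. These subgrids partition the columns of $G$.

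*Step 2. A deterministic subspace is nearly spanned.* Put $\theta=\eta^{2/3}$ and fix $k<N$. Call $Q$ *heavy* if $\bar\rho_Q(k)\ge1-\theta$. Let $\mu$ be the fraction of heavy subgrids, and let $U$ be the sum of their spaces $V_Q$. Balance of $A^{\otimes L}$ and of $G$ gives, respectively,
$$F(k)\le\mathbb E_Q\bar\rho_Q(k)\le\mu+\eta_k/\theta,\qquad\dim U\ge\mu N.\tag{8}$$

After reordering the factors, each $V_Q$ has the form $V^{\otimes L}\otimes w_Q$. Choose a maximal independent set among the vectors $w_Q$ of heavy subgrids. This expresses $U$ as the sum of at most $N/m^L$ heavy spaces $V_Q$. Each has expected dimension at most $\theta m^L$ modulo $W_k$. Hence the function $R(j)=\mathbb E\dim(W_j+U)$ satisfies
$$R(k)\le r(k)+\theta N.\tag{9}$$

*Step 3. Locating the threshold.* The space $U$ is deterministic, so $R$ is concave for the same reason as $r$. Also $R\ge r$. For any integer $h\ge1$, (9) gives
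$$R(k)-R(0)\ge\frac kh\big(R(k+h)-R(k)\big)\ge k\big(1-F(k+h)\big)-\frac{\theta N^2}h.$$
Combine this with (8) and $R(k)\le k+\theta N$ to obtain
$$F(k)\le\frac kNF(k+h)+\frac{\eta_k}\theta+\theta+\frac{\theta N}h.$$
Subtract $\frac kNF(k)$ and average over $k$. The nonnegative differences $F(k+h)-F(k)$ sum to at most $h$. With $h=\lceil\eta^{1/3}N\rceil$, (7) yields
$$\frac1N\sum_{k<N}\Big(1-\frac kN\Big)F(k)\le\frac hN+\frac\eta\theta+\theta+\frac{\theta N}h=O(\eta^{1/3}).$$
Splitting the sum in (1) at $k=(1-\eta^{1/6})N$ gives $\Delta=O(\eta^{1/6})$. This proves the theorem for connected $A$.

*Step 4. Removing connectivity.* Split $A$ into connected parts $A_1,\dots,A_p$ whose spans form a direct sum. If $A_j$ has $n_j$ columns and rank $m_j$, balance gives $m_j\ge n_jm/n$. Summing shows that equality holds, so each part is balanced. The columns of $A$ do not lie on $m$ lines, so some part, say $A_1$, has rank at least two.

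The matrix $G$ is the direct sum of the blocks $A_{j_1}\otimes\cdots\otimes A_{j_\tau}\otimes D$. A block of rank $N'$ contains a fraction $N'/N$ of the columns. By Hoeffding's inequality, the blocks with fewer than $n_1\tau/(2n)$ factors $A_1$ have total rank $e^{-\Omega(\tau)}N$.

Every other block has rank $N'\ge2^{\Omega(\tau)}$. By Lemma 2.4 and the connected case, it has defect $O((\log\tau)^{-1/6})$. Among the first $N$ draws it receives a binomial number, with mean $N'$ and variance at most $N'$. Its expected contribution to $\dim W_N$ is therefore at least
$$\big(1-O((\log\tau)^{-1/6})\big)N'-\sqrt{N'}.$$
Summing over the blocks completes the proof. ∎

### 5.4 Proof of the Classification (Theorem 3.1)

*Case 1. $A$ is not balanced.* Some set $S$ of columns spans a space $U$ with $\dim U/m<|S|/n$. Choose $\alpha$ strictly between these two numbers, and extend a basis of $U$ to a basis of $V$. Let $Y$ be spanned by the product basis vectors with at least $\alpha\tau$ factors in $U$. By the law of large numbers, $\dim Y=o(m^\tau)$.

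The space $Y$ contains every column whose word has at least $\alpha\tau$ letters in $S$. These make up a fraction $1-o(1)$ of all columns. So $m^\tau$ random columns have expected rank $o(m^\tau)$.

*Case 2. $A$ is balanced and its columns lie on $m$ lines.* If $m=1$ or $m=n$, any $k$ columns of $A^{\otimes\tau}$ have rank $\min\{k,m^\tau\}$. Otherwise, the lines are independent, and by balance each contains $n/m$ columns. The columns of $A^{\otimes\tau}$ then lie on $N=m^\tau$ independent lines, with $w=(n/m)^\tau$ on each. Both $N$ and $w$ tend to infinity. A random $N$-set of columns misses a given line with probability
$$\prod_{j=0}^{N-1}\Big(1-\frac w{Nw-j}\Big)\longrightarrow e^{-1}.$$

*Case 3. $A$ is balanced and its columns do not lie on $m$ lines.* Apply Theorem 3.3 with $D=[1]$, followed by Lemma 2.2. ∎

## 6 Applications

We apply the results to two nested bilinear algorithms and to product codes. Since $T\ge N$, Markov's inequality gives, under the hypotheses of Theorem 3.2,
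$$\Pr[T>(1+\delta)m^\tau]\le e^{-\tau^c}/\delta\qquad(\delta>0).\tag{10}$$
By the coupling in Lemma 2.2, this bound also holds for sampling without replacement.

### 6.1 Fast Matrix Multiplication

Each of Strassen's three $4\times7$ matrices has rank expansion $1,2,2,3,3,4,4$ (compare [10, Section 6.1]). Indeed, the columns are pairwise nonparallel, and modulo the first column the other six form three parallel pairs in independent directions. These values exceed $4k/7$ for $k<7$, so Theorem 3.2 applies.

**Corollary 6.1.** Assign the $7^\tau$ products of Strassen's algorithm to $P$ processors by a uniformly random partition into equal parts, where $P$ divides $7^\tau$. Suppose that each processor starts with at most $\lceil4^\tau/P\rceil$ entries of each input, and that operands are formed by linear operations on each input separately. However the execution is then chosen, the expected number of words received by a given processor is at least
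$$(2-o(1))\min\{7^\tau/P,\ 4^\tau\}-2\lceil4^\tau/P\rceil.$$

*Proof.* For each input, the linear forms that the processor starts with or receives must span its operands. Apply Theorem 3.2 to both encoding matrices. ∎

The leading term is the cost of receiving either every operand separately or both inputs in full. For comparison, a subtree of the recursion with $7^j$ products has rank only $4^j$.

### 6.2 Convolution

Fix $q\ge2$ and a set $X$ of $n\ge2q$ distinct field elements. Let $f_1,f_2$ be polynomials in $\tau$ variables, of degree less than $q$ in each variable. Nested Toom-$q$ with nodes $X$ forms the products $f_1(\xi)f_2(\xi)$ for $\xi\in X^\tau$. The usual algorithm has only $2q-1$ nodes, so some of these products may be lost or delayed.

With one spare node, the loss of $2^\tau$ suitably chosen products already prevents decoding, since $2^\tau$ is the minimum distance of the evaluation code. Random losses are far less harmful.

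**Corollary 6.2.** Let $\delta=e^{-\tau^c/2}$, where $c>0$ depends on $q$ and $X$. With probability $1-o(1)$, a uniformly random set of $\lceil(1+\delta)(2q-1)^\tau\rceil$ of these products determines $f_1f_2$ by a linear map. No set of fewer than $(2q-1)^\tau$ products does so.

*Proof.* Evaluation of $f_1f_2$ at $\xi$ is given by a column of $A^{\otimes\tau}$, where $A$ is the $m\times n$ Vandermonde matrix with $m=2q-1$. Its rank expansion is $\min\{k,m\}$, so it is strictly balanced. Apply (10). The lower bound holds because the coefficients of $f_1f_2$ are linearly independent bilinear forms. ∎

The $q\times(2q-1)$ encoding matrices of the usual algorithm are strictly balanced for the same reason. This gives the second row of Table 1. Different algorithms may also be used at different levels.

**Corollary 6.3.** Let $G$ be a Kronecker product of $\tau$ matrices from a fixed finite family of strictly balanced matrices of rank at least two. Then $\mathbb ET=(1+o(1))\operatorname{rank}G$ as $\tau\to\infty$.

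*Proof.* Some member of the family occurs a linear number of times. It is connected and has rank at least two, so it satisfies the hypothesis of Theorem 3.3. Take $D$ to be the product of the other factors, and apply Lemma 5.2. ∎

### 6.3 Product Codes

For codes of vanishing rate, achieving capacity means that decoding succeeds with probability tending to one while the ratio of rate to capacity tends to one [1].

**Corollary 6.4.** Let $\mathcal C$ be a fixed $[n,m]$ linear code over a finite field, with $m\ge2$ and a strictly balanced generator matrix. Then $\mathcal C^{\otimes\tau}$ achieves capacity on the erasure channel under maximum-likelihood decoding of the whole codeword.

*Proof.* Let $\delta=e^{-\tau^c/2}$, and let each symbol survive independently with probability $(1+2\delta)(m/n)^\tau$. The ratio of rate to capacity is $1/(1+2\delta)$. By Chebyshev's inequality, at least $(1+\delta)m^\tau$ symbols survive with probability $1-o(1)$. Given their number, they form a uniformly random set. By (10), the corresponding columns span with probability $1-o(1)$, and they then determine the codeword. ∎

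The corollary covers every MDS code with $2\le m<n$, including the binary $[3,2,2]$ parity-check code.

## 7 Conclusion

The typical rank expansion of a Kronecker power is asymptotically as large as possible unless the base matrix is unbalanced or merely repeats a basis. For strictly balanced matrices of rank at least two, random columns also span the whole space with a vanishing relative surplus. These statements hold over every field and require no symmetry of the base matrix.

Our analysis has three limitations. First, the exponent $c$ that we prove is very small, and we do not know whether Theorem 3.2 holds with $e^{-c\tau}$ in place of $e^{-\tau^c}$. Second, below the threshold we prove nearly full rank, not linear independence. Short dependencies matter here: among $4^\tau/2$ random columns of a Strassen matrix, the expected number of dependent triples grows exponentially. Third, the decoding maps of Section 6 come from solving a linear system, and we give no fast or numerically stable way to apply them.
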